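# The Least Tensor Order for Spectral Geometric Grouping with Bounded Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ points determine a geometric figure, spectral methods for grouping overlapping figures use affinities among at least $p+1$ points. We determine how many points are actually needed. We consider hypersurfaces given by a polynomial equation that is linear in its parameters, with a constant term, $p\ge 3$, and a feature map of rank at least two. Affinities are bounded and fixed before the data are seen. For random figures and in the large-sample limit, we ask that the Gram operator of the flattened affinity tensor become block diagonal without tending to zero. For nonnegative affinities, the least order is $p+1$. For signed or complex affinities it is $p$, unless the image of the feature map is a rational normal scroll, in which case it is $p-1$. Thus overlapping lines and circles can be grouped with a pairwise affinity, whereas planes need three points and conics need five. For flats of dimension $d\ge2$, the least order is $d+1$. We construct affinities of least order and bound the error of the resulting algorithm, assuming an optimal $k$-means step. The lower bounds do not cover data-dependent affinities or affinities whose normalized spectrum tends to zero.

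## Introduction

Spectral clustering splits a data set using the leading eigenvectors of a matrix of pairwise affinities (Ng, Jordan, and Weiss 2002). When the clusters are crossing lines, circles or planes, proximity is a poor guide, and any two points fit a figure perfectly. The standard remedy is to measure how well $m$ points fit one figure, collect these numbers in a tensor of order $m$, and cluster with its multilinear SVD. If $p$ points determine a figure, then $p$ points have no fitting error, so one takes $m\ge p+1$.

Ghoshdastidar and Dukkipati (2015) motivate their algorithm in this way, using a Kanizsa figure made of three lines and three circular arcs. They state that no suitable pairwise relation exists for such a picture, and they use order four for both circles and planes. The order governs the cost, since the tensor has $n^m$ entries. However, the argument for $p+1$ only rules out fitting errors. Some other function of fewer points might do.

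For the Kanizsa figure, one does. Identify the plane with $\mathbb C$, and for an integer $\lambda$ let
$$W(z,w)=\Big(\frac{z-w}{\bar z-\bar w}\Big)^{\lambda}=e^{2i\lambda\arg(z-w)}. \tag{1}$$
On a line, $W$ is constant. On the circle with center $o$ and radius $\rho$, it equals $(-\rho^{-2})^\lambda(z-o)^\lambda(w-o)^\lambda$. So every line and every circle gives a block of rank one, while the entries between different figures oscillate. No single entry reveals membership, but the singular vectors do. One is then led to ask for which figures higher-order affinities are necessary.

The rule $m\ge p+1$ is followed in work on flats (Agarwal et al. 2005; Govindu 2005; Chen and Lerman 2009), on circles and conics (Chen, Atev, and Lerman 2009), and in the recent near-optimal analysis of two crossing lines (Alaluusua et al. 2025). Agarwal, Branson, and Belongie (2006) reduce several hypergraph methods to graphs, but the edge weights of those graphs are still computed from higher-order tuples. Local PCA also builds its pairwise affinities from neighboring data points (Arias-Castro, Lerman, and Zhang 2017). We know of no earlier lower bound on the order that applies to general bounded affinities.

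Our constructions have several antecedents. The identity behind (1) is the co-circularity relation for oriented edges (Parent and Zucker 1989). Using it without orientations is a form of angular synchronization (Singer 2011). Our affinity of order $p$ is a spectral version of the randomized Hough transform (Xu, Oja, and Kultanen 1990).

In this paper, **(1)** we determine the least order for hypersurface models that are linear in their parameters, and for flats. The criterion is that a bounded, data-independent affinity should give a nonvanishing, asymptotically block diagonal Gram operator on random figures. **(2)** We give explicit affinities of that order and bound the fraction of misclustered points, assuming an optimal $k$-means step. For noiseless lines and circles, the bound holds for every arrangement. **(3)** We prove the matching lower bounds, using the geometry of three pencils of figures, the classification of surfaces of minimal degree, and mixing in $\mathrm{PGL}_2(\mathbb R)$. **(4)** We show that the new affinities can be used with uniform column sampling.

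## Figures and affinity tensors

Fix a bounded, nonempty open window $\Omega\subset\mathbb R^D$ and an integer $k\ge2$. A *model* is a vector $f=(f_0,\dots,f_p)$ of linearly independent real polynomials such that $f_0=1$, $p\ge3$, and the Jacobian of $f$ has rank at least two somewhere. Its *figures* are the sets
$$F_a=\{x\in\Omega: a\cdot f(x)=0\},\qquad a\in\mathbb R^{p+1}.$$
For example, $f=(1,x,y,x^2+y^2)$ describes lines and circles. The rank condition excludes only families made of level sets of a single function.

Let $M\subset\mathbb P^p(\mathbb C)$ be the Zariski closure of the image of $f$. It is irreducible and spans $\mathbb P^p$, and $\dim M\ge2$ is the generic rank of the Jacobian. We call $M$ a *scroll* if it is projectively equivalent over $\mathbb C$ to the closure of
$$\{[1:\xi:\dots:\xi^b:\eta:\eta\xi:\dots:\eta\xi^c]\},\qquad b\ge c\ge0,\quad b+c=p-1 .$$
Del Pezzo's theorem states that an irreducible surface spanning $\mathbb P^p$ has degree at least $p-1$, with equality only for scrolls and for the Veronese surface in $\mathbb P^5$ (Eisenbud and Harris 1987).

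A *scene* consists of $k$ figures with independent standard Gaussian parameters $a_1,\dots,a_k$. Let $\sigma_j$ be surface measure on the $j^{th}$ figure. By Crofton's formula, its mass is bounded by a constant. Given a positive continuous sampling density $\psi$ on $\overline\Omega$, put $\mu_j=\psi\sigma_j$ and $\mu=\sum_j\mu_j$.

An *affinity of order* $m\ge2$ is a symmetric Borel function $W:\Omega^m\to\mathbb C$ with $|W|\le1$. Its *flattening* $\widehat W:L^2(\mu^{m-1})\to L^2(\mu)$ is the operator with kernel $W(x,Y)$, where $Y\in\Omega^{m-1}$. The Gram operator $\widehat W\widehat W^*$ has kernel
$$G(x,x')=\int W(x,Y)\overline{W(x',Y)}\,\mu^{m-1}(dY).$$
For an empirical measure, $\widehat W$ is the usual $n\times n^{m-1}$ flattened matrix, with norms scaled by $n^{-m/2}$. Throughout, $\|\cdot\|$ denotes the operator norm.

**Definition 1.** *A sequence of affinities $W_t$ of order $m$, not depending on the scene, resolves the model if*

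1. *for every $\psi$, $\iint|G_t|^2\,d\mu_1\,d\mu_2\to0$ in probability, and*
2. *for $\psi=1$, $\|\widehat W_t\|$ does not tend to zero in probability.*

This is a weak, limiting form of the hypothesis in (Ghoshdastidar and Dukkipati 2015, Proposition 4). There, the Gram matrix must be close to a specific block diagonal matrix whose leading eigenvalues have order $n^m$. Here the diagonal blocks are arbitrary.

**Theorem 2.** *For every model, the least order of a resolving sequence is*
$$m^*=\begin{cases}p-1&\text{if }M\text{ is a scroll},\\ p&\text{otherwise.}\end{cases}$$
*The same holds for real-valued affinities. For nonnegative affinities, the least order is $p+1$.*

| Figures | $p$ | Customary order | Least order |
|---|---|---|---|
| Lines and circles in the plane | 3 | 4 | **2** |
| Graphs of polynomials of degree $d\ge2$ | $d+1$ | $d+2$ | $d$ |
| Planes in $\mathbb R^3$ | 3 | 4 | 3 |
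| Spheres in $\mathbb R^3$ | 4 | 5 | 4 |
| Conics | 5 | 6 | 5 |
| Plane cubics | 9 | 10 | 9 |
| Flats of dimension $d\ge2$ | $d+1$ | $d+2$ | $d+1$ |

Table 1: Least orders for signed or complex affinities. The last row is Corollary 11.

We close this section with some facts about general position. For a tuple $X=(x_1,\dots,x_q)$, let $X^\perp$ be the space of all $a$ whose figure passes through $X$, and let $J(X)=|f(x_1)\wedge\dots\wedge f(x_q)|$. Let $\tau_X$ be Lebesgue measure on $X^\perp$ divided by $J(X)$. Let $\nu_a$ be surface measure on $F_a$ divided by $|\nabla(a\cdot f)|$.

**Lemma 3.** *Let $1\le q\le p$.*

1. *For almost every $X$, we have $J(X)\ne0$, and for each $x\in X$ the map $a\mapsto\nabla(a\cdot f)(x)$ has rank $\min\{\dim M,\,p+1-q\}$ on $X^\perp$.*
2. *$da\,\nu_a^q(dX)=dX\,\tau_X(da)$. In particular, $q$ points on a random figure have a joint density, which is positive almost everywhere.*
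3. *Let $q\le p-1$ and $X=(X_0,X_1)$. The following holds for almost every $X_0$. If $X_1$ has a density and, given $X_1$, the pair $(a,a')$ has a density on $(X^\perp)^2$, then $(a,a')$ has a density on $(X_0^\perp)^2$.*

*Proof.* For general $x$, the span $T$ of $f(x)$ and its first derivatives has dimension $\dim M+1$. Since the $f_i$ are independent, each further general point enlarges a proper subspace by one dimension. The rank in part 1 is $\dim(T+\operatorname{span}f(X))-q$, which gives the stated value.

For almost every $a$, zero is a regular value of $a\cdot f$ by Sard's theorem. Since $\dim M\ge2$, Bertini's theorem shows that a general $a\cdot f$ is irreducible over $\mathbb C$ (Jouanolou 1983, Theorem 6.3). It also has maximal degree. Any $a'\cdot f$ vanishing on a subset of $F_a$ of positive measure is therefore a scalar multiple of $a\cdot f$. By induction on $q$, the left side of part 2 gives no mass to $\{J(X)=0\}$. By part 1, the right side gives no mass to configurations with a vanishing gradient. Elsewhere, the coarea formula identifies both sides with $\prod_i\delta(a\cdot f(x_i))\,da\,dX$.

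For part 3 we use a principle that will recur:

**(T)** If several figures have linearly independent gradients at a common point, that point can smoothly follow any small motion of the figures.

This is the implicit function theorem. By part 1, it applies almost surely to $a,a'$ at each point of $X_1$. Hence $(X_1,a,a')\mapsto(a,a')$ is a submersion almost everywhere, and so it preserves absolute continuity. □

## Grouping algorithm of least order

We seek a symmetric function $R$ of $m=m^*$ points that factorizes on every general figure, but not on the whole space. If $M$ is not a scroll, let $e_0,e_1$ be the first two standard basis vectors of $\mathbb R^{p+1}$, and put
$$R=\frac{\det[e_0,f(x_1),\dots,f(x_p)]}{\det[e_1,f(x_1),\dots,f(x_p)]}. \tag{2}$$

If $M$ is a scroll, there are algebraically independent rational functions $\xi,\eta$ of $x$, with complex coefficients, in which the figures take the form
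$$\eta\,Q(\xi)=P(\xi),\qquad \deg P\le b,\quad \deg Q\le c.$$
Here $(P,Q)$ is the image of $a$ under a complex linear isomorphism. Write $\xi_i,\eta_i$ for the values at $x_i$, and display each determinant by its $i^{th}$ row. For $c\ge1$, put
$$R=\frac{\det[1,\xi_i,\dots,\xi_i^{b-1},\eta_i,\eta_i\xi_i,\dots,\eta_i\xi_i^{c-1}]}{\det[1,\xi_i,\dots,\xi_i^{m-1}]}. \tag{3}$$
For $c=0$, put
$$R=\exp\frac{\det[1,\xi_i,\dots,\xi_i^{m-2},\eta_i]}{\det[1,\xi_i,\dots,\xi_i^{m-1}]}. \tag{4}$$
For lines and circles, $\xi=\bar z$, $\eta=z$ and $b=c=1$, so (3) is the ratio in (1).

For four points $x,x',y,y'$ and $Z\in\Omega^{m-2}$, define
$$\Delta=\frac{R(x,y,Z)\,R(x',y',Z)}{R(x',y,Z)\,R(x,y',Z)} .$$

**Lemma 4.** *For almost every $a$, there are a nonzero constant $\gamma$ and a function $u$ such that $R=\gamma\prod_i u(x_i)$ almost everywhere on $F_a^m$. On the other hand, $\Delta\ne1$ almost everywhere on $\Omega^{m+2}$.*

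*Proof.* Since $m\le p$, Lemma 3 shows that $R$ is finite and nonzero almost everywhere on $F_a^m$, for almost every $a$. In (2), the vector of cofactors is proportional to $a$, so $R=a_0/a_1$.

In (3), multiply the $i^{th}$ row of the numerator by $Q(\xi_i)$. The columns become the polynomials $\xi^jQ(\xi)$ for $j<b$ and $\xi^jP(\xi)$ for $j<c$. All have degree less than $m$, so their determinant is a constant times the denominator. Thus $u=1/Q(\xi)$, which is finite because $P$ and $Q$ are coprime for almost every $a$.

In (4), the exponent is the divided difference of order $m-1$ of a polynomial of degree at most $m$. It is therefore an affine function of $\sum_i\xi_i$.

For the second claim, regard the $\xi_i,\eta_i$ in (3) and (4) as free variables. The denominator vanishes on $\xi_1=\xi_2$. The numerator does not vanish identically there: its first two rows are independent when $\eta_1\ne\eta_2$, and general further rows complete them to a basis. Hence the term coming from $(x,y)$ has a pole on $\xi(x)=\xi(y)$ that the other three terms cannot cancel. So $\Delta$, or its exponent in case (4), is a nonconstant rational function. Such a function takes values in a given countable set only on a null set.

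For (2), fix a general $Z$, and work modulo $\operatorname{span}f(Z)$ in a basis $e_0,e_1,e$. Write $f(x)$ as a multiple of $\xi e_0+\eta e_1+e$. By Lemma 3(1), $\xi$ and $\eta$ are algebraically independent. Now $R=-(\eta_1-\eta_2)/(\xi_1-\xi_2)$, and the same argument applies. □

To obtain a bounded affinity, we compose $R$ with a character
$$\chi(\zeta)=|\zeta|^{i\theta}(\zeta/|\zeta|)^\lambda$$
of $\mathbb C\setminus\{0\}$. Given an integer $L$, let $\theta$ be the difference of two independent uniform variables on $[0,L]$. Independently, let $\lambda$ be the difference of two independent uniform variables on $\{1,\dots,L\}$. Then $\omega_L(\zeta)=\mathbb E\chi(\zeta)$ lies in $[0,1]$, and it tends to zero as $L\to\infty$ for every $\zeta\ne1$.

---
**Algorithm 1** Grouping with an affinity of least order

**Given:** $n$ points; number of figures $k$; resolution $L$.

1. Draw $\chi$ and set $W=\chi(R)$, with $W=0$ where $R$ is zero or undefined.
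2. Let $U\in\mathbb C^{n\times k}$ contain $k$ leading orthonormal left singular vectors of $\widehat W$.
3. Replace each nonzero row $v$ of $U$ by the $k\times k$ matrix $v^*v/|v|$, and each zero row by $0$.
4. Cluster these matrices by $k$-means, with one additional center fixed at $0$ to collect outliers.
---

Step 3 discards the phase of a row, which varies along a figure.

## Perturbation analysis of the algorithm

Let $\mu$ now be any probability measure on labelled points. The labels $1,\dots,k$ denote figures, and $0$ denotes outliers. A tuple is *pure* if all its points have the same nonzero label, and *mixed* otherwise.

An *ideal tensor* $W^\circ$ vanishes on mixed tuples and equals $\gamma_j\prod_iu_j(x_i)$ on pure tuples with label $j$, where $|\gamma_j|=|u_j|=1$. It may depend on $\chi$. Define
$$\beta=\mathbb E\int_{\rm pure}|W-W^\circ|^2\,d\mu^m,\qquad \kappa=\int\omega_L(\Delta)\,d\mu^{m+2}.$$
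The second integral is over those $(x,x',y,y',Z)$ for which the pairs $(x,y),(x',y),(x,y'),(x',y')$ are all mixed. Its integrand is taken to be zero if one of the four values of $R$ is zero or undefined.

**Proposition 5.** *The part of $W$ on mixed tuples satisfies $\mathbb E\|\widehat W_{\rm mixed}\|^2\le m^2\sqrt\kappa$. Suppose that $\mu$ is the empirical measure of $n$ points, each figure has at least $sn$ points, and Step 4 attains its optimum. Then the expected fraction of points misclustered by Algorithm 1 is at most*
$$512\,k\,s^{-m-1}\big(\beta+m^2\sqrt\kappa\big).$$

*Proof.* Split the mixed tuples according to the first $l\ge2$ for which $(x_1,x_l)$ is mixed, and let $E$ be one of these $m-1$ parts of $W$. Fix the coordinates $Z$ other than $x_1,x_l$. The resulting slice of $E$ is obtained by deleting rows from
$$K_Z(x,y)=W(x,y,Z)\,\mathbf 1[(x,y)\text{ is mixed}].$$
Hence $\|\widehat E\|^2\le\int\|K_Z\|^2\,d\mu^{m-2}$. Also $\|K_Z\|^4\le\operatorname{tr}(K_ZK_Z^*)^2$. Since $\chi$ is multiplicative,
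$$\mathbb E\int\operatorname{tr}(K_ZK_Z^*)^2\,d\mu^{m-2}=\kappa .$$
Jensen's inequality and the triangle inequality give the first claim. It follows that
$$\mathbb E\|\widehat W-\widehat W^\circ\|^2\le2\beta+2m^2\sqrt\kappa. \tag{5}$$

The rest follows the usual analysis of the $k$-means step (Rohe, Chatterjee, and Yu 2011). The operator $\widehat W^\circ$ has rank $k$, and its nonzero singular values are at least $s^{m/2}$. Let $U^\circ$ contain its left singular vectors, and put $\varepsilon=s^{-m/2}\|\widehat W-\widehat W^\circ\|$. Weyl's inequality gives
$$\|(I-UU^*)\widehat W^\circ\|\le2\|\widehat W-\widehat W^\circ\|,$$
so $\|(I-UU^*)U^\circ\|\le2\varepsilon$. Thus $\|U-U^\circ O\|_F^2\le8k\varepsilon^2$ for some unitary $O$.

The map in Step 3 is $\sqrt2$-Lipschitz, as one sees by expanding both squared distances and using $1-\cos^2\phi\le2(1-\cos\phi)$. It sends the rows of $U^\circ O$ to one ideal matrix per label. The ideal matrix for outliers is $0$. The others are mutually orthogonal and have Frobenius norm at least $n^{-1/2}$.

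By optimality of Step 4, the total squared distance between the assigned centers and the ideal matrices is at most $64k\varepsilon^2$. Call a point bad if its distance is at least $1/(2\sqrt n)$. There are at most $256k\varepsilon^2n$ bad points. Good points with different labels have different centers, and a good point on a figure is not assigned to $0$.

If fewer than $sn$ points are bad, every figure has a good point. The $k$ free centers then correspond to the $k$ figures, and all good points are clustered correctly. Otherwise $256k\varepsilon^2/s\ge1$. In both cases, the misclustered fraction is at most $256k\varepsilon^2/s$. Now apply (5). □

**Corollary 6.** *Assume that Step 4 attains its optimum.*

1. *For almost every $(a_1,\dots,a_k)$, the following holds. Draw $n$ independent points from a mixture that has an absolutely continuous component of positive weight on each figure and, possibly, outliers with a density on $\Omega$. Displace each point by at most $\delta$. For every $\epsilon>0$, there is an $L$ such that the expected misclustered fraction is at most $\epsilon$ for all sufficiently small $\delta$ and sufficiently large $n$.*
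2. *Take any $k$ distinct lines or circles, and any $n$ distinct points lying exactly on them, with at least $sn$ assigned to each. For $L$ sufficiently large, depending on the points, the pairwise affinity (1) gives an expected misclustered fraction of $O(k^{3/2}s^{-3}n^{-1/2})$.*

*Proof.* For part 1, consider first the noiseless mixture. Lemma 4 supplies an ideal tensor with $\beta=0$. In any tuple counted by $\kappa$, each figure misses either $x,x'$ or $y,y'$, so it carries at most $m\le p$ of the points. By Lemma 3(2), such tuples have a joint density when the figures are random. Hence $\Delta\ne1$ almost surely, and $\kappa\to0$ as $L\to\infty$.

Fix $L$ so that $\kappa$ is small. The function $R$ is continuous and nonzero at almost every relevant tuple. By dominated convergence, displacements of size $\delta$ change $\beta$ and $\kappa$ by amounts that tend to zero with $\delta$. In a sample, tuples with a repeated index form a fraction $O(m^2/n)$, and the cluster proportions converge. Proposition 5 gives the claim.

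For part 2, the identities following (1) give $\beta\le1/n$, the only error being on the diagonal. For four distinct points, $\Delta=1$ exactly when their cross-ratio is real, that is, when they lie on a common line or circle. At most $2n^3$ quadruples have $x=x'$ or $y=y'$.

In any other quadruple counted by $\kappa$ with $\Delta=1$, one of $x,y$ is assigned to a figure different from the common line or circle. The other three points determine that line or circle, which meets the figures distinct from it in at most $2k$ points. So there are at most $4kn^3$ such quadruples. Therefore $\kappa\le6k/n$ for large $L$. □

*Proof of the upper bounds in Theorem 2.* For a scene with $\psi=1$, the preceding argument gives $\kappa\to0$ almost surely. By averaging, we can fix one character for each $L$ so that $\|\widehat W_{\rm mixed}\|\to0$ in probability. The same then holds for every $\psi$, since $\psi$ is bounded.

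The pure part has a block diagonal Gram operator, and its flattening has norm $\max_j\mu_j(\Omega)^{m/2}$. Thus the off-diagonal blocks of $G$ tend to zero in operator norm. Their trace norms are bounded, so they also tend to zero in Hilbert–Schmidt norm. Both conditions of Definition 1 follow.

The mixed parts of $\operatorname{Re}W$ and $\operatorname{Im}W$ also tend to zero, and at least one of these two sequences satisfies condition 2. This gives a real-valued resolving sequence.

Finally, take the indicator that $f(x_1),\dots,f(x_{p+1})$ are linearly dependent. It equals one on pure tuples and, by Lemma 3, zero on almost all mixed tuples. It is a nonnegative resolving affinity of order $p+1$. □

## Lower bound on the order

Write $\|\widehat W\|_\Omega$ for the norm of the flattening with respect to Lebesgue measure on $\Omega$. The main step says that, below order $m^*$, an affinity that is negligible on uniform clutter is also negligible on figures.

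**Proposition 7.** *Let $2\le m<m^*$, and let $W_t$ be Borel functions on $\Omega^m$ with $|W_t|\le1$, not necessarily symmetric. If $\|\widehat W_t\|_\Omega\to0$, then $\|\widehat W_t\|\to0$ in probability on a scene with $\psi=1$.*

Call a uniformly bounded sequence of functions on a finite measure space *null* if its integral against every integrable function tends to zero. On a manifold, we use any finite measure equivalent to Lebesgue measure. Nullity is preserved by absolutely continuous changes of measure, pullback along measure-preserving maps, and conditional expectation.

We pass to subsequences freely. This is legitimate because a sequence converges if every subsequence has a further subsequence converging to the same limit. Put
$$g_t^{x,x'}(Y)=W_t(x,Y)\overline{W_t(x',Y)}.$$

*Proof of the lower bounds in Theorem 2, assuming Proposition 7.* Let $m\le p$, and suppose that condition 1 of Definition 1 holds. Average the measure $\sigma_1(dx)\,\sigma_2(dx')\,(\sum_j\sigma_j)^{m-1}(dY)$ over the scene. No figure carries more than $m$ of these points. By Lemma 3(2), the average has an almost everywhere positive, integrable density $\rho(x,x',Y)$, which is symmetric in $Y$. Averaging $G_t$ over the scene gives
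$$\int g_t^{x,x'}(Y)\prod_{y\in Y}\psi(y)\,\rho(x,x',Y)\,dY\longrightarrow0\quad\text{in }L^1(\Omega^2).$$
Along a subsequence, this convergence holds for almost every $(x,x')$ and every $\psi$ in a countable dense set. By polarization and the Stone–Weierstrass theorem, the products $\prod_y\psi(y)$ span a dense subspace of the symmetric continuous functions. Since $g_t^{x,x'}\rho$ is symmetric, $g_t^{x,x'}$ is null for almost every $(x,x')$. In particular, $\int g_t^{x,x'}\,dY\to0$, and hence $\|\widehat W_t\|_\Omega\to0$.

If $m<m^*$, Proposition 7 shows that condition 2 fails. If $W_t\ge0$, testing against constants gives $W_t\to0$ in $L^1(\Omega^m)$. Since $\mathbb E\mu^m$ is absolutely continuous for $m\le p$, condition 2 again fails. □

### Null sequences

**Lemma 8.** *Let $V,T$ be random elements of manifolds, and let $g_t(V)$ be null.*

1. *If $(V,T)$ has a joint density, then $g_t(V)h_t(T)$ is null for every uniformly bounded $h_t$.*
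2. *If two copies $T,T'$ that are conditionally independent given $V$ have a joint density, then $\mathbb E[g_t(V)\mid T]\to0$ in $L^2$.*

*Proof.* In part 1, the joint law is absolutely continuous with respect to the product of its marginals. Under that product, it suffices to test against functions $\phi(V)\phi'(T)$, for which the claim is immediate.

In part 2, $h_t(T)=\mathbb E[g_t(V)\mid T]$ is null. By part 1,
$$\mathbb E\big|\mathbb E[h_t(T)\mid V]\big|^2=\mathbb E\big[h_t(T)\overline{h_t(T')}\big]\to0.$$
Therefore $\mathbb E|h_t(T)|^2=\mathbb E\big[\overline{g_t(V)}\,\mathbb E[h_t(T)\mid V]\big]\to0$. □

The next lemma is a continuous form of the quasirandomness of Gowers (2008). A quantitative mixing inequality for simple Lie groups appears in (Boutonnet, Ioana, and Salehi Golsefidy 2017). We give a direct proof of what we need.

**Lemma 9.** *Let $\Gamma=\mathrm{PGL}_2(\mathbb R)$. If $h_t$ is null on $\Gamma$ and $h_t',h_t''$ are uniformly bounded, then $h_t(g)h'_t(g')h''_t(gg')$ is null on $\Gamma^2$.*

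*Proof.* By absorbing test functions, we may assume that $h_t,h_t'$ have a fixed compact support and that all functions are bounded by one. We must show that $\Lambda(h_t,h_t',h_t'')\to0$, where
$$\Lambda(h,h',h'')=\iint h(g)h'(g')h''(gg')\,dg\,dg'$$
and $dg$ is the bi-invariant Haar measure.

Let $n_b$ be a unipotent one-parameter subgroup, and let $d_r$ be a multiplicative one-parameter subgroup with $d_rn_bd_r^{-1}=n_{rb}$. We claim that, for $|\epsilon|\le1$,
$$|\Lambda(h(\cdot\,n_\epsilon)-h,\,h',\,h'')|=O(|\epsilon|^{1/2}), \tag{6}$$
with a constant depending only on the supports and the subgroups.

Substitute $gd_rn_b$ for $g$ and $n_{b'}d_{r'}g'$ for $g'$, and average over $r,r'\in[1,2]$ and $b,b'\in[0,1]$. The product becomes $gn_{r(b+b')}d_{rr'}g'$. For fixed $g,g'$, which range over a compact set, the inner integral is, up to $O(|\epsilon|)$,
$$\int[\phi(r,b+\epsilon)-\phi(r,b)]\,\phi'(r',b')\,\phi''(rr',r(b+b'))\,db\,db'\,dr\,dr'.$$
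Here $\phi,\phi',\phi''$ are bounded by one and supported in fixed rectangles. Taking Fourier transforms in their second arguments turns this into a constant times
$$\int(e^{i\epsilon\zeta}-1)\,\hat\phi(r,\zeta)\,\hat\phi'(r',\zeta)\,r^{-1}\hat\phi''(rr',-\zeta/r)\,dr\,dr'\,d\zeta .$$
The map $(r,r')\mapsto(rr',-\zeta/r)$ is injective and has Jacobian $|\zeta|/r$. Hence the last factor has $L^2(dr\,dr')$ norm $O(|\zeta|^{-1/2})$. Also $|e^{i\epsilon\zeta}-1|\le|2\epsilon\zeta|^{1/2}$. Cauchy–Schwarz, first in $(r,r')$ and then in $\zeta$, proves (6).

Three unipotent subgroups have Lie algebras spanning that of $\Gamma$, so every element near the identity is a product of three small unipotent elements. By (6), replacing $h_t$ by its average under right translations in a small neighborhood of the identity changes $\Lambda$ by an arbitrarily small amount, uniformly in $t$. These averages tend to zero pointwise, because $h_t$ is null. Dominated convergence finishes the proof. □

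### Three pencils

For $Y\in\Omega^{p-2}$, let $\pi_{x,x'}(Y)$ be the figure through $x,x'$ and $Y$. We regard it as a point of the projective space $\mathbb P(\{x,x'\}^\perp)$. Given $x_1,x_2,x_3$, abbreviate $\pi_{x_i,x_j}$ to $\pi_{ij}$.

The middle case of the next proof uses the phenomenon discovered by Joly, Métivier, and Rauch (1995) and quantified by Christ (2020): products along a curved planar three-web are weakly continuous. Our Cauchy–Schwarz and Jacobian argument for it follows Tao (2015).

**Lemma 10.** *Suppose that $M$ is not a scroll. For almost every $(x_1,x_2,x_3)$, and any null sequences $h_t^{12},h_t^{23},h_t^{31}$ on the three projective spaces, the product*
$$(h_t^{12}\circ\pi_{12})\,(h_t^{23}\circ\pi_{23})\,(h_t^{31}\circ\pi_{31})$$
*is null on $\Omega^{p-2}$.*

*Proof.* By del Pezzo's theorem, there are three cases.

**Case 1: $\dim M\ge3$.** The three figures give a basis of $Y^\perp$, dual to $f(x_1),f(x_2),f(x_3)$ up to scaling. By Lemma 3(1), their gradients are independent at each point of $Y$. By (T), the triple $(\pi_{12},\pi_{23},\pi_{31})$ has a joint density. Apply Lemma 8(1).

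**Case 2: $M$ is a surface of degree at least $p$.** Write $Y=(y,Z)$, where $Z$ has $p-3$ points. For fixed $Z$, the figure $\pi_{31}(y,Z)$ lies in the pencil $\mathbb P(\{x_3,x_1,Z\}^\perp)$.

Draw $Z$ uniformly, and then draw two independent uniform members $\ell,\ell'$ of this pencil. They have a joint density by Lemma 3(3). For continuous $\phi$, Lemma 8(1) gives
$$\mathbb E\big|\mathbb E[(\phi h_t^{31})(\ell)\mid Z]\big|^2\to0.$$
So, along a subsequence, $h_t^{31}$ is null on the pencil for almost every $Z$. It suffices to fix such a general $Z$ and prove nullity in $y$.

Project $M$ from the span of $f(Z)$ to obtain a surface $S\subset\mathbb P^3$. Projection from a general point of a spanning variety of codimension at least two is birational and lowers the degree by one (Harris 1992). Hence $\deg S=\deg M-(p-3)\ge3$.

Take real affine coordinates $(\alpha,\alpha',r)$ in which $x_3$ is the origin and $x_1,x_2$ lie at infinity on the first two axes. The three pencils are then parametrized by
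$$r,\qquad u=\alpha/r,\qquad v=\alpha'/r .$$
By generality, $S$ is smooth at the origin, its second fundamental form there is nonzero, and its tangent plane there misses $x_1$ and $x_2$. Moreover, the plane $r=0$ through the three points is general, so Bertini's theorem shows that it cuts $S$ in a reduced irreducible curve. The same holds for nearby planes.

Near the origin, write $S$ as $\alpha'=\varphi(\alpha,r)$, where $\varphi_\alpha(0)\ne0$. Then
$$v=\Phi(u,r)=\frac{\varphi(ru,r)}r=\varphi_\alpha(0)\,u+\varphi_r(0)+r\,q(u)+O(r^2), \tag{7}$$
where $q$ is a nonzero polynomial of degree at most two. Thus $v$ is an algebraic function of $(u,r)$ on $S$. Its partial derivatives $\Phi_u,\Phi_r$ are nonzero rational functions on $S$. Put $\Psi=\Phi_r/\Phi_u$.

We claim that $\Psi$ is not, on any branch, a function of $u$ times a function of $r$. Otherwise $\Psi\Psi_{ur}=\Psi_u\Psi_r$ on that branch. This is a rational identity, so it holds throughout the irreducible surface $S$, including the branch (7). Near a point with $r=0$ and $q(u)\ne0$, we then have
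$$\Phi_r=B(r)q(u)\Phi_u$$
for an analytic function $B$. Hence $\Phi$ is constant along solutions of the Riccati equation $du/dr=-B(r)q(u)$. The flow of a Riccati equation consists of Möbius maps, and $\Phi(\cdot,0)$ is affine. So $\Phi(\cdot,r)$ is a Möbius map for every small $r$. The plane sections with small nonzero $r$ therefore contain arcs of curves of degree at most two. They are irreducible of degree at least three, a contradiction.

Near almost every real $y$, the map $y\mapsto(u,r)$ is a submersion, and $v=\Phi(u,r)$ is real analytic on a rectangle, with nonzero partial derivatives. For uniformly bounded $\phi_t,\phi_t'$, two applications of Cauchy–Schwarz give
$$\Big|\iint\phi_t(u)\phi_t'(r)h_t^{31}(\Phi(u,r))\,du\,dr\Big|^4\le K\int h_t^{31}(v_{11})\overline{h_t^{31}(v_{12})}\,\overline{h_t^{31}(v_{21})}h_t^{31}(v_{22}),$$
where $K$ is a constant, $v_{ij}=\Phi(u_i,r_j)$, and the last integral is over $(u_1,u_2,r_1,r_2)$. The Jacobian of the map to $(v_{ij})$ is a nonvanishing factor times
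$$\Psi(u_1,r_1)\Psi(u_2,r_2)-\Psi(u_1,r_2)\Psi(u_2,r_1).$$
By the claim, this analytic function is nonzero almost everywhere. The four values $v_{ij}$ thus have a joint density, and the integral tends to zero by Lemma 8(1). We can absorb $h_t^{23}$, $h_t^{12}$ and product test functions into $\phi_t,\phi_t'$. This proves nullity near almost every $y$, which suffices.

**Case 3: $M$ is the Veronese surface.** A real form of the projective plane with a real point is isomorphic to the real projective plane. So, after a real rational map that is a submersion almost everywhere, we may take the figures to be plane conics. Here $Y$ consists of three points.

We use Steiner's description of conics. In coordinates on the pencils of lines through $x_i$ and $x_j$, a conic through both points has a bilinear equation. Off a null set, it therefore corresponds to an element of $\Gamma$. The conic $\pi_{ij}(Y)$ corresponds to the projectivity taking the line $x_iy$ to the line $x_jy$ for each $y\in Y$. A projectivity is determined by three values, so $\pi_{13}=\pi_{23}\pi_{12}$ in $\Gamma$.

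The conics $\pi_{12}(Y)$ and $\pi_{23}(Y)$ meet in the four distinct points $x_2,Y$. By Bézout's theorem they meet transversally, and by (T) they have a joint density. Lemma 9 now applies. □

### Proof of Proposition 7

For bounded $\phi$, the function $\int g_t^{x,x'}\phi\,dY$ is the kernel of $\widehat W_t\phi\widehat W_t^*$ with respect to Lebesgue measure. Its Hilbert–Schmidt norm is $O(\|\widehat W_t\|_\Omega)$. Passing to a subsequence, we may assume that $g_t^{x,x'}$ is null for almost every $(x,x')$.

Split the flattening on the scene into $k^m$ blocks according to the figures containing its arguments. By symmetry of the scene, consider a block whose rows lie on the first figure and whose column measure is $\sigma_{j_2}\times\dots\times\sigma_{j_m}$. Its Gram kernel is
$$H_t(x,x')=\int g_t^{x,x'}\,d\sigma_{j_2}\cdots d\sigma_{j_m}.$$

**Step 1: at most $p-3$ of the $j_l$ equal one.** Disintegrate the finite measure on scenes and $(x,x',Y)$ over $(x,x')$, and normalize. By Lemma 3(2), $Y$ has a density. Given $Y$, the parameters $a_j$ are independent, each with a density on the space of figures through its prescribed points.

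Every figure has at most $p-1$ prescribed points, counting $x,x'$. By Lemma 3(3), two copies of $(a_1,\dots,a_k)$ that are conditionally independent given $Y$ have a joint density. Lemma 8(2) shows that the conditional mean of $g_t^{x,x'}(Y)$ given the scene tends to zero in $L^2$. The kernel $H_t(x,x')$ is this mean times the bounded mass of the column measure. Dominated convergence gives
$$\mathbb E\iint|H_t|^2\,d\sigma_1\,d\sigma_1\to0.$$

The only remaining possibility is that $m=p-1$ and all arguments lie on the first figure. Since $m<m^*$, the variety $M$ is then not a scroll.

**Step 2: localization.** For $Y\in\Omega^{p-2}$, let $\bar x$ be the class of $f(x)$ in the projective plane $\mathbb P(\mathbb R^{p+1}/\operatorname{span}f(Y))$. By Lemma 3(1), there is an open set of $(x,Y)$ of full measure on which $J(x,Y)\ne0$ and $x\mapsto\bar x$ is a submersion.

Up to a null set, this open set is a countable union of closed dyadic boxes with disjoint interiors. Since $\mathbb E\sigma_1^{p-1}$ is finite and absolutely continuous, all but finitely many boxes together contribute an arbitrarily small expected Hilbert–Schmidt norm. It suffices to treat one box $B_1\times B_2$, with $x\in B_1$ and $Y\in B_2$.

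On this box, $J(x,x',Y)$ is at least a constant times the distance from $\bar x$ to $\bar x'$. The image of Lebesgue measure under $x'\mapsto\bar x'$ has a uniformly bounded density on a two-dimensional space. Therefore
$$\sup_{x\in B_1,\;Y\in B_2}\int_{B_1}J(x,x',Y)^{-3/2}\,dx'<\infty. \tag{8}$$

We may also restrict $a=a_1$ to $N=\{a:|a|\le K,\ \nu_a(\Omega)\le K\}$, whose probability tends to one as $K\to\infty$. On $N$, surface measure is at most a constant times $\nu_a$. Put
$$H_t^a(x,x')=\mathbf 1_N(a)\int_{B_2}g_t^{x,x'}\,d\nu_a^{p-2}.$$
These kernels are uniformly bounded and positive semidefinite. It remains to prove that
$$I_t=\int\!\!\iint_{B_1^2}|H_t^a|^2\,d\nu_a\,d\nu_a\,da\longrightarrow0.$$

**Step 3: a positive kernel.** Define
$$A_t^Y(x,x')=\int H_t^a(x,x')\,\tau_{x,x',Y}(da)=\frac{h_t^{x,x'}(\pi_{x,x'}(Y))}{J(x,x',Y)}. \tag{12}$$
Here $h_t^{x,x'}(\ell)$ is the integral of $H_t^a(x,x')$ along the line $\ell\subset\mathbb R^{p+1}$. It is uniformly bounded. Expanding one factor of $|H_t^a|^2$ and applying Lemma 3(2) with $q=p$ gives
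$$I_t=\int_{B_2}\big\langle W_t(\cdot,Y),\,A_t^YW_t(\cdot,Y)\big\rangle\,dY. \tag{9}$$

The kernel $A_t^Y$ is positive semidefinite for almost every $Y$. Indeed, for bounded $w$ and Borel $B\subset B_2$, the same lemma gives
$$\int_B\langle w,A_t^Yw\rangle\,dY=\int\nu_a^{p-2}(B)\,\langle w,H_t^aw\rangle_{\nu_a}\,da\ge0,$$
and it suffices to use a countable dense family of $w$.

Moreover, $h_t^{x,x'}$ is null for almost every $(x,x')$. Comparing Lemma 3(2) for $q=2$ and $q=p$ shows that, for bounded $\phi$,
$$\int\phi(a)H_t^a(x,x')\,\tau_{x,x'}(da)=\int_{B_2}g_t^{x,x'}(Y)\Big(\int_N\phi\,d\tau_{x,x',Y}\Big)dY .$$
The expression in parentheses is integrable in $Y$, so the right side tends to zero. Thus $a\mapsto H_t^a(x,x')$ is null on $\{x,x'\}^\perp$. Polar coordinates give the assertion for $h_t^{x,x'}$.

**Step 4: triangles.** For kernels on $B_1$, let
$$\mathcal T(A_1,A_2,A_3)=\iiint A_1(x_1,x_2)A_2(x_2,x_3)A_3(x_3,x_1).$$
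Hölder's inequality gives
$$\mathcal T(|A_1|,|A_2|,|A_3|)^3\le\prod_{\rm cyclic}\iiint|A_1(x_1,x_2)A_2(x_2,x_3)|^{3/2}. \tag{10}$$
Consider Hermitian kernels with a fixed bound on $\sup_x\int|A(x,x')|^{3/2}dx'$. By (10), $\mathcal T$ is bounded and continuous in the $L^{3/2}$ norm on this class.

Averaging over dyadic grids preserves the class and positive semidefiniteness, and it converges in $L^{3/2}$. A positive semidefinite step kernel satisfies $\mathcal T(A,A,A)=\operatorname{tr}A^3\ge\|A\|^3$. Passing to the limit, every positive semidefinite kernel in the class satisfies
$$\langle w,Aw\rangle^3\le\|w\|_2^6\,\mathcal T(A,A,A)$$
for bounded $w$. By (8), this applies to $A_t^Y$. Together with (9) and Jensen's inequality, it bounds $I_t^3$ by a constant times
$$\int_{B_1^3}\int_{B_2}\ \prod_{ij\in\{12,23,31\}}\frac{h_t^{x_i,x_j}(\pi_{ij}(Y))}{J(x_i,x_j,Y)}\ dY\,dx_1\,dx_2\,dx_3. \tag{11}$$
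The product of the three reciprocal denominators is integrable by (8) and (10). For almost every $(x_1,x_2,x_3)$, the product of the numerators is null in $Y$ by Lemma 10. Dominated convergence shows that (11) tends to zero. □

### Two consequences

Subspace clustering and motion segmentation involve flats of arbitrary codimension. Definition 1 applies to them unchanged, with the flats drawn from a distribution equivalent to the motion-invariant measure.

**Corollary 11.** *For $d$-dimensional affine flats in $\mathbb R^D$, with $2\le d<D$, the least order of a resolving sequence is $d+1$.*

*Proof.* For the upper bound, apply the construction (2) for hyperplanes to the first $d+1$ coordinates.

Now let $m\le d$. Any $d+1$ points on a random flat have an almost everywhere positive joint density. As in the proof of the lower bounds in Theorem 2, condition 1 of Definition 1 forces $\|\widehat W_t\|_\Omega\to0$.

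A general flat is the graph of $D-d$ affine functions of the first $d$ coordinates. We may take their coefficients to be independent, since convergence in probability depends only on the measure class. The last of these equations belongs to the model $(1,x_1,\dots,x_d,x_D)$, where subscripts now denote coordinates. This model has $\dim M=p=m^*=d+1$.

By Proposition 7, the flattening still tends to zero after the last equation of each flat is imposed, almost surely along a subsequence. Parametrize the resulting hyperplanes by the first $D-1$ coordinates. Each of the $k^m$ blocks is then a bounded function with bounded support whose Lebesgue flattening tends to zero. Apply Proposition 7 to each block with the next equation, and continue. After $D-d$ steps, we find that condition 2 fails. □

Proposition 7 also describes affinities whose Gram operators are not block diagonal. Below order $m^*$, they are close in operator norm to affinities that see only a fixed finite coloring of the window.

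**Corollary 12.** *Fix a model, an order $2\le m<m^*$, and $\epsilon>0$. There is an integer $n_0$ such that every affinity $W$ of order $m$ has the following property. There are a partition of $\Omega$ into at most $n_0$ cells and a function $W'(x,Y)$ depending on $x$ only through its cell, both independent of the scene, such that $\mathbb E\|\widehat W-\widehat W'\|\le\epsilon$ for $\psi=1$.*

*Proof.* By Proposition 7, there is a $\delta>0$ such that any function bounded by one, with Lebesgue flattening norm at most $\delta$, has expected norm at most $\epsilon/2$ on the scene.

Apply the weak regularity lemma (Frieze and Kannan 1999) to the kernel $W$ on $\Omega\times\Omega^{m-1}$. It approximates $W$ to any prescribed accuracy in cut norm by a step function $W'$ with $|W'|\le1$, whose number of steps depends only on that accuracy. For bounded kernels, a small cut norm implies a small operator norm. So we may arrange $\|\widehat W-\widehat W'\|_\Omega\le\delta$. Apply the first assertion to $(W-W')/2$. □

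## Complexity and approximations

For lines and circles, Algorithm 1 evaluates $n^2$ affinities in place of $n^4$. As with fitting-error affinities, the cost can be reduced further by column sampling (Drineas, Kannan, and Mahoney 2006). No rejection step is needed for the following bound.

**Proposition 13.** *In Step 2 of Algorithm 1, use only $n_c\ge k$ columns of $\widehat W$, drawn independently and uniformly. Under the assumptions of Proposition 5, the expected misclustered fraction is*
$$O\big(k\,s^{-2m-1}\,(n_c^{-1}+\beta+m^2\sqrt\kappa)\big).$$

*Proof.* Each entry of the sampled Gram kernel $\widetilde G$ is an average of $n_c$ independent terms, bounded by one, with mean $G(x,x')$. Hence $\mathbb E\|\widetilde G-G\|^2\le1/n_c$. The ideal Gram operator $G^\circ$ satisfies $\|G-G^\circ\|\le2\|\widehat W-\widehat W^\circ\|$, and its nonzero eigenvalues are at least $s^m$. Repeat the proof of Proposition 5 with $\varepsilon=s^{-m}\|\widetilde G-G^\circ\|$, and use (5). □

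This version evaluates $nn_c$ affinities. For a fixed sampling error and fixed $k,s,m$, the number $n_c$ does not grow with $n$.

## Conclusion

We determined the least order at which a bounded, data-independent affinity gives a nonvanishing, asymptotically block diagonal Gram operator, for hypersurface models linear in their parameters and for flats. For the hypersurface models, the customary order $p+1$ is optimal among nonnegative affinities. Allowing signs saves one point, and it saves a second exactly for scrolls. In particular, pairwise affinities suffice for overlapping lines and circles, while planes and conics require higher order in this sense. The lower bounds are qualitative. It remains open how fast the leading singular value must decay below order $m^*$, and what the least order is for models that are nonlinear in their parameters.
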